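# On the Portion of the Alternative Where Hotelling's $T^2$-test Can Be Dominated

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotelling's $T^2$-test for the mean of a $p$-variate normal distribution, based on $N>p\ge2$ observations, is admissible. Perlman asked whether tests based on subsets of the variables might nonetheless be more powerful over most of the alternative. We measure "most" by giving equal weight to all directions of the mean in the Mahalanobis metric.

There is an exact test, computed from the $T^2$-statistics of nested subsets, that for every covariance matrix is strictly more powerful than $T^2$ at all distances from the null hypothesis, in all but a fraction $e^{-J}$ of the directions. Here $J\ge(p^3-p)/(12N^2)$ is explicit. To first order as $J\to\infty$, no test of the same level can guarantee a larger exponent for all covariance matrices. Thus $T^2$ can be dominated in all but a vanishing fraction of the directions, uniformly in the covariance matrix, if and only if $p^3/N^2\to\infty$. The best single subset, however, is not parsimonious. For large $p$, in all but a vanishing fraction of the directions, the subset chosen by an oracle contains at least a fixed proportion of the variables.

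**1. Introduction.** This paper takes up a question raised by Perlman [P]. Hotelling's $T^2$-test cannot be improved everywhere, but can it be improved over most of the alternative hypothesis by using subsets of the variables? Distributional facts are collected in §1.1 and §1.2. In §1.3 the question is made precise, the answer is stated, and earlier work is discussed.

*1.1. The noncentral beta distribution.* Let $b_{m,m'}(\lambda)$ denote the distribution of $\chi^2_m(\lambda)/(\chi^2_m(\lambda)+\chi^2_{m'})$, the two chi-square variables being independent, and set $b_{m,m'}=b_{m,m'}(0)$. With $s=m+m'$, the likelihood ratio of $b_{m,m'}(\lambda)$ to $b_{m,m'}$ at the point $b$ is
$$e^{-\lambda/2}M_{s,m}(\lambda b/2),\qquad M_{s,m}(y)=\sum_{i\ge0}\frac{(s/2)_i}{(m/2)_i}\frac{y^i}{i!}.\tag{1}$$
Put $\psi_{s,m}=M_{s,m}'/M_{s,m}$. If the random integer $I$ has probabilities proportional to the terms of this series, then
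$$\psi_{s,m}(y)=\mathrm E\,\frac{s+2I}{m+2I},\qquad y\,\psi_{s,m}(y)=\mathrm E\,I .$$
The distribution of $I$ has monotone likelihood ratio in each of $y$, $s$ and $-m$, and $I\to\infty$ in probability as $y\to\infty$. Therefore:

(A) $\psi_{s,m}(y)$ decreases strictly from $s/m$ to $1$ as $y$ increases from $0$ to $\infty$.

(B) $y\,\psi_{s,m}(y)$ is increasing in $y$ and in $s$, and decreasing in $m$.

Let $\pi_\alpha(\lambda;m,m')$ be the power of the size-$\alpha$ test that rejects $\lambda=0$ for large values of $b_{m,m'}(\lambda)$. For fixed $\lambda>0$ it is increasing in $m'$ [DGP, Theorem 2.1].

*1.2. Hotelling's $T^2$-test and nested subsets.* Let $X_1,\dots,X_N$ be a sample from $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite and unknown. Throughout,
$$p\ge2,\qquad n:=N-p\ge1,\qquad 0<\alpha<1 .$$
We test $H_0:\mu=0$ against $K:\mu\ne0$. Let $\bar X$ be the sample mean and $S=\sum(X_i-\bar X)(X_i-\bar X)'$. For nonempty $\omega\subseteq\{1,\dots,p\}$ put
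$$T^2_\omega=N\bar X_\omega'S_\omega^{-1}\bar X_\omega,\qquad \Lambda_\omega=N\mu_\omega'\Sigma_\omega^{-1}\mu_\omega .$$
Then
$$U_\omega:=T_\omega^2/(1+T_\omega^2)\sim b_{|\omega|,N-|\omega|}(\Lambda_\omega).\tag{2}$$
The subscript $k$ stands for $\{1,\dots,k\}$ and is dropped when $k=p$. Set $U_0=\Lambda_0=0$. The size-$\alpha$ $T^2$-test $\phi_T$ rejects when $U>c$, where $0<c<1$.

The statistic $U_k$ is the squared length of the projection of $\mathbf e=N^{-1/2}(1,\dots,1)'$ onto the span of the first $k$ columns of the $N\times p$ data matrix. Put
$$r_j=U_j-U_{j-1},\qquad \delta_j=\Lambda_j-\Lambda_{j-1}.$$
A triangular transformation leaves these spans unchanged and makes the columns independent $N_N(\sqrt{\delta_j}\,\mathbf e,I_N)$. Projecting out the first $k$ columns and applying (2) shows that, given those columns,
$$\frac{U_l-U_k}{1-U_k}\sim b_{l-k,N-l}\big((\Lambda_l-\Lambda_k)(1-U_k)\big),\qquad 0\le k<l\le p.\tag{3}$$
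Thus under $H_0$, $(r_1,\dots,r_p,1-U)$ is Dirichlet$(\frac12,\dots,\frac12,\frac n2)$ for every $\Sigma$. By (1) and (3), twice the log likelihood ratio of $r=(r_1,\dots,r_p)$ is
$$\ell(r)=-\Lambda+\sum_{j=1}^p\big[\delta_jU_{j-1}+2\log M_{N-j+1,1}(\delta_jr_j/2)\big];\tag{4}$$
see [GKS].

*1.3. The domination problem.* For fixed $\Sigma$, an alternative is specified by $\Lambda>0$ and its *direction* $u=\Sigma^{-1/2}\mu/|\Sigma^{-1/2}\mu|$. The alternatives with given $(u,\Sigma)$ form a *ray*.

No measure on $K$ is specified in [P]. We use the uniform distribution $\sigma$ of $u$ on the unit sphere, as in Wald [W]. Equivalently, a set of rays is measured by the share of the volume of the ellipsoid $\{\mu:\Lambda\le\lambda\}$ that it occupies.

We have $\Lambda_\omega/\Lambda=|P_\omega u|^2$, where $P_\omega$ is the orthogonal projection onto the span of the $\omega$-columns of $\Sigma^{1/2}$. Hence under $\sigma$, for every $\Sigma$,
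$$(\delta_1,\dots,\delta_p)/\Lambda\ \sim\ (Z_1^2,\dots,Z_p^2)/|Z|^2,\qquad Z\sim N_p(0,I_p).\tag{5}$$

Say that a test $\phi$ *dominates $T^2$ on a ray* if it is strictly more powerful than $\phi_T$ at every point of the ray. Let $\mathcal E(\phi,\Sigma)$ be the $\sigma$-measure of the directions where this fails, and define
$$\mathcal E_\alpha(p,N)=\inf_\phi\ \sup_\Sigma\ \mathcal E(\phi,\Sigma).$$
The infimum is over all level-$\alpha$ tests, so it covers every rule for selecting variables from the data. Finally let
$$J=\frac12\sum_{j=1}^{p-1}\log\Big(1+\frac{j(p-j)}{Nn}\Big).\tag{6}$$
Because $x/(1+x)\le\log(1+x)\le x$ and $Nn+j(p-j)\le N^2$,
$$\frac{p^3-p}{12N^2}\le J\le\frac{p^3-p}{12Nn}.\tag{7}$$

**Theorem 1.1.** *(a) There is a size-$\alpha$ test, depending only on $T_1^2,\dots,T_p^2$, that for every $\Sigma$ dominates $T^2$ on all rays outside a set of directions of measure at most $e^{-J}$.*

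*(b) Let $\phi$ be any level-$\alpha$ test not almost everywhere equal to $\phi_T$. For some $\Sigma$ there is a set of directions of measure at least*
$$\tfrac1{120}\exp\{-J-22\sqrt{JN/n}\}\tag{8}$$
*in each of which $\phi$ is strictly less powerful than $\phi_T$ for all sufficiently small $\Lambda>0$.*

**Corollary 1.2.** *Along any sequence of pairs $N>p\ge2$,*
$$\mathcal E_\alpha(p,N)\to0\iff p^3/N^2\to\infty ,$$
*and in that case $\log\mathcal E_\alpha(p,N)\sim-J$.*

The exponent is asymptotic to $p^3/(12N^2)$ when $N^{2/3}\ll p\ll N$. It is asymptotic to $p[(\frac12-\frac1\gamma)\log(1-\gamma)-1]$ when $p/N\to\gamma\in(0,1)$. For $(p,N)=(50,100)$, $(90,100)$ and $(500,1000)$, the bound $e^{-J}$ is about $.14$, $10^{-16}$ and $2.4\times10^{-9}$.

The test in (a) needs no oracle, but its gain in power may be very small. Proposition 2.3 gives an explicit test that uses one subset along with $T^2$. It also attains the threshold $p^3/N^2\to\infty$, with a smaller guaranteed exponent, and its gain does not vanish when $p/N\to\gamma\in(0,1)$.

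Perlman's *parsimonious variable-selection problem* concerns the subset $\hat\omega$ that maximizes the power of the size-$\alpha$ $T_\omega^2$-test at the true parameter. It asks whether $|\hat\omega|$ is small over a substantial part of $K$. For the measure $\sigma$ and large $p$ the answer is negative, whatever $N$ and $\Sigma$ may be.

**Theorem 1.3.** *There are constants $\epsilon,C>0$, depending only on $\alpha$, with the following property. For all $N>p$ and all $\Sigma$, outside a set of directions of measure at most $Ce^{-\epsilon\sqrt p}$, the $T^2_{\lfloor p/2\rfloor}$-test is strictly more powerful on the entire ray than every $T^2_\omega$-test with $|\omega|\le\epsilon p$. In particular $|\hat\omega|>\epsilon p$ on these rays.*

The evidence for parsimony in [P] comes from bivariate examples, and from special configurations of $(\mu,\Sigma)$ with $N=p+2$. Theorem 1.1(b) is a quantitative form of Stein's admissibility theorem [S]. Tests based on nested subsets go back at least to J. Roy [R], and their admissibility was studied by Marden and Perlman [MP1], [MP2]. That a fully invariant test can lose to one which singles out a coordinate is known from an example of Stein [LR, Chapter 6].

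Bai and Saranadasa [BS] found the limiting power of $T^2$ when $p$ is proportional to $N$. In that regime it can be improved by projection [LJW] or by covariance shrinkage [LAPPW], [RL], often with the direction of the mean taken to be random. Those papers study limiting powers, generally under conditions on $\Sigma$. Theorem 1.1 compares exact power functions at all distances, with $\Sigma$ unrestricted, and has a converse over all tests.

Two classical ideas enter the proofs. Section 2 starts from the locally least favorable alternative of Giri and Kiefer [GK]. Section 3 uses the rank-one perturbation of $\Sigma^{-1}$ introduced by Kiefer and Schwartz [KS]. Theorem 1.3 is proved in Section 4.

**2. Some exact power comparisons.** The Giri–Kiefer alternative has $\delta_j/\Lambda$ equal to
$$\delta_j^*=\frac{Nn}{p(N-j)(N-j+1)},\qquad \sum_{j=1}^p\delta_j^*=1 .$$
The numbers $N-j+1$ are the numbers $n+j$ in reverse order, and $(N-j)(n+j)=Nn+j(p-j)$. Therefore
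$$\prod_{j=1}^p(p\,\delta_j^*)=e^{-2J}.\tag{9}$$
This alternative places more of the signal in the later variables than a typical direction does. We show that $T^2$ can be dominated on one side of it.

**Proposition 2.1.** *Let $q_1\ge\dots\ge q_p$, not all zero, satisfy $\sum q_j\delta_j^*=0$, and let $\epsilon>0$. There is a size-$\alpha$ test based on $r$ that is strictly more powerful than $\phi_T$ at every alternative with*
$$\sum q_j\delta_j\ge\epsilon\Lambda.\tag{10}$$

**Proof.** Define
$$W_j=(N-j)\sum_{i\le j}\frac{q_i}{(N-i)(N-i+1)},\qquad w_j=W_j-W_{j-1}.$$
Then $W_0=W_p=0$. The sequence $q$ changes sign once and $q_1>0>q_p$, so $W_j>0$ for $0<j<p$. Also
$$W_{j-1}+(N-j+1)w_j=q_j.\tag{11}$$
Write $\psi_j=\psi_{N-j+1,1}$. By (4), the derivative of $\ell$ in the direction $w$ is
$$w'\nabla\ell(r)=\sum_j\delta_j\big[W_{j-1}+w_j\psi_j(\delta_jr_j/2)\big].$$

For $\zeta>0$ let $\mathcal R_\zeta$ be the set of $r$ with $\sum r_j=c$ such that $0<r_j<\zeta$ when $w_j>0$, and $r_j>c/(2p)$ when $w_j\le0$. It is convex and relatively open in the hyperplane $U=c$. It is nonempty because $w_p<0$. We bound $w'\nabla\ell$ from below on $\mathcal R_\zeta$, uniformly over the alternatives (10).

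First, by (A),
$$w'\nabla\ell\ge\sum_j\delta_jW_j-\sum_{w_j<0}|w_j|\,\delta_j\Big[\psi_j\Big(\frac{\delta_jc}{4p}\Big)-1\Big].$$
The last sum is $o(\Lambda)$ as $\Lambda\to\infty$, uniformly in $\delta$. By (10), $\sum_{j<p}\delta_j\ge\epsilon\Lambda/q_1$, so the first sum is at least a positive multiple of $\Lambda$. Hence there are $\epsilon_1,\Lambda^\circ>0$, not depending on $\zeta$, such that $w'\nabla\ell\ge\epsilon_1\Lambda$ whenever $\Lambda\ge\Lambda^\circ$.

Next, for $\Lambda\le\Lambda^\circ$, (A) and (11) give
$$w'\nabla\ell\ge\sum_jq_j\delta_j-\sum_{w_j>0}w_j\delta_j\big[\psi_j(0)-\psi_j(\Lambda^\circ\zeta/2)\big].$$
This is at least $\epsilon\Lambda/2$ if $\zeta$ is small enough.

Fix such a $\zeta$, and two points $r^-$ and $r^+=r^-+hw$ of $\mathcal R_\zeta$ with $h>0$. Then $\ell(r^+)-\ell(r^-)\ge\epsilon_2\Lambda$ throughout (10), for some $\epsilon_2>0$. Moreover $0\le\partial\ell/\partial r_j\le N\Lambda$ everywhere. So $r^\pm$ have neighborhoods $G^\pm$, not depending on $\delta$, such that $\inf_{G^+}\ell>\sup_{G^-}\ell$ throughout (10).

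Choose sets $A^+\subset G^+\cap\{U\le c\}$ and $A^-\subset G^-\cap\{U>c\}$ with the same positive null probability. Add $A^+$ to the rejection region of $\phi_T$ and remove $A^-$. The size is unchanged, and the power strictly increases throughout (10). $\square$

**Proof of Theorem 1.1(a).** Apply Proposition 2.1 with $q_j=(p\delta_j^*)^{-1}-1$. By (5), the measure of the directions violating (10) does not depend on $\Sigma$. As $\epsilon\downarrow0$ it tends to
$$\Pr\Big[\sum q_jZ_j^2\le0\Big]<\mathrm E\exp\Big\{-\tfrac12\sum q_jZ_j^2\Big\}=\prod(1+q_j)^{-1/2}=e^{-J},$$
by (9). The inequality is strict, so some $\epsilon>0$ will serve. $\square$

**Example 2.2.** Fix $k<p$ and let
$$\rho_k=\sum_{j\le k}\delta_j^*=\frac{k(N-p)}{p(N-k)}<\frac kp .$$
Take $q_j=1_{\{j\le k\}}-\rho_k$. Proposition 2.1 shows that for every $\rho>\rho_k$, $T^2$ can be dominated on all rays with $\Lambda_k\ge\rho\Lambda$. The subset thus need not carry even its proportional share of $\Lambda$.

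No test based on $r$ achieves this for $\rho=\rho_k$. Indeed at $\delta=\Lambda\delta^*$, (4) gives $\ell=\Lambda(NU/p-1)+O(\Lambda^2)$ uniformly in $r$. So $\phi_T$ is the unique locally most powerful test based on $r$ in that direction, as observed in [GK]. For $p=2$ and $N=2l+1$, the ratio $1/\rho_1=4l/(2l-1)$ is the constant that appears in Conjecture 4.1 of [P]. $\square$

We now give an explicit test. Let
$$k=\lfloor p/2\rfloor,\qquad \tau=\frac{p-k}{N-k},\qquad b=1-\frac\tau2,\qquad \mathcal S=\{U-U_k\ge b\,U_k\}.$$
On $\mathcal S$, the test $\phi_H$ rejects when
$$V:=U+\tfrac\tau2\,U_k>c'.$$
Off $\mathcal S$ it agrees with $\phi_T$. The constant $c'$ is chosen from the Dirichlet null distribution to give size $\alpha$.

**Proposition 2.3.** *The test $\phi_H$ is strictly more powerful than $\phi_T$ at every alternative with $\Lambda_k\ge b(\Lambda-\Lambda_k)$. For every $\Sigma$,*
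$$\mathcal E(\phi_H,\Sigma)\le2\exp\{-p^3/(256N^2)\}.$$

**Proof.** Put $x=U_k$, $y=U-U_k$, $\lambda_1=\Lambda_k$, $\lambda_2=\Lambda-\Lambda_k$ and $\psi=\psi_{N-k,p-k}$. Let $\ell$ now denote twice the log likelihood ratio of $(x,y)$. By (1) and (3), its partial derivatives are
$$\ell_x=\lambda_2+\lambda_1\psi_{N,k}(\lambda_1x/2),\qquad \ell_y=\lambda_2\psi(\lambda_2y/2).$$
By (B), $\psi_{N,k}\ge\psi$. On $\mathcal S$ we have $\lambda_1\psi(\lambda_1x/2)\ge b\,\ell_y$. If $\lambda_1x\le\lambda_2y$, this follows from (A) and $\lambda_1\ge b\lambda_2$. Otherwise it follows from (B) and $y\ge bx$.

Also $\lambda_2\ge\tau\ell_y$ by (A). This is strict unless $\lambda_2=0$, in which case $\ell_x>0=\ell_y$. Hence
$$\ell_x>(1+\tfrac\tau2)\,\ell_y\ge0\quad\text{on }\mathcal S.$$
In the coordinates $(x,V)$, therefore, $\ell$ has a positive derivative in $x$ and a nonnegative derivative in $V$ on the convex set $\mathcal S$.

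The lines $U=c$ and $V=c'$ meet at a point $(x^*,y^*)$ of $\mathcal S$. Otherwise one rejection region would contain the other and have larger null probability. Where only $\phi_H$ rejects, $V>c'$ and $U\le c$, so $x>x^*$ and $\ell>\ell(x^*,y^*)$. Where only $\phi_T$ rejects, $V\le c'$ and $x<x^*$, so $\ell<\ell(x^*,y^*)$. These two sets have the same positive null probability, which proves the first assertion.

By (5), the remaining directions have measure $\Pr[\chi^2_k<b\chi^2_{p-k}]$. Bound this by $\mathrm E\exp\{\frac{1-b}{4b}(b\chi^2_{p-k}-\chi^2_k)\}$, which equals
$$b^{(2k-p)/4}\Big[1-\Big(\frac{1-b}{1+b}\Big)^2\Big]^{p/4}\le2e^{-p\tau^2/64}.$$
Finally, $\tau\ge p/(2N)$. $\square$

**Example 2.4.** Suppose that $p/N\to\gamma\in(0,1)$, $\Lambda/\sqrt{2p}\to h<\infty$, and $\Lambda_k/\Lambda\to\frac12$. By (5), the last condition describes typical directions. By (3), the central limit theorem for chi-square variables and the delta method, $(NU_k-k,\ NU-p)/\sqrt{2p}$ is asymptotically normal with mean and covariance matrix
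$$h\begin{pmatrix}\frac{2-\gamma}4\\ 1-\gamma\end{pmatrix},\qquad \begin{pmatrix}\frac{2-\gamma}4&\frac{1-\gamma}2\\ \frac{1-\gamma}2&1-\gamma\end{pmatrix}.$$
Also $\tau\to\gamma/(2-\gamma)$ and $\Pr[\mathcal S]\to1$. The same statements hold under $H_0$ with $h=0$.

The powers of $\phi_T$ and $\phi_H$ therefore tend to $\Phi(h\sqrt{1-\gamma}-z_\alpha)$ and $\Phi(h\sqrt{e_\gamma}-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$e_\gamma=\frac{(2-\gamma)(8-7\gamma)^2}{4(32-40\gamma+9\gamma^2)}=1-\gamma+\frac{\gamma^2(14-13\gamma)}{4(32-40\gamma+9\gamma^2)}>1-\gamma .$$
If $\alpha=.05$ and $T^2$ has limiting power $.50$, then $\phi_H$ has limiting power $.52$, $.60$ and $.82$ for $\gamma=.5$, $.75$ and $.9$. $\square$

**3. Some local power comparisons.** We now prove Theorem 1.1(b). The gains of a competing test may tend to zero as $\Sigma$ varies, so they could be lost in a Hunt–Stein reduction. We use proper priors instead.

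Write $\Gamma=\Sigma^{-1}$, $Y=\sqrt N\bar X$ and $A=\sum X_iX_i'$, so that $U=Y'A^{-1}Y$. Let $\mathrm E_\Gamma$ denote expectation when $\mu=0$. At the alternative $(\Lambda,u,\Sigma)$, the power of $\phi$ minus that of $\phi_T$ is
$$\begin{aligned}&e^{-\Lambda/2}\,\mathrm E_\Gamma\big[(\phi-\phi_T)\exp(\sqrt\Lambda\,u'\Gamma^{1/2}Y)\big]\\&\qquad=e^{-\Lambda/2}\big[k_\Gamma+\sqrt\Lambda\,u'l_\Gamma+\tfrac\Lambda2\,u'Q_\Gamma u+O(\Lambda^{3/2})\big]\end{aligned}\tag{12}$$
as $\Lambda\downarrow0$. Here $k_\Gamma=\mathrm E_\Gamma\phi-\alpha$, $l_\Gamma=\mathrm E_\Gamma[(\phi-\phi_T)\Gamma^{1/2}Y]$, and
$$Q_\Gamma=\mathrm E_\Gamma\big[(\phi-\phi_T)\,\Gamma^{1/2}YY'\Gamma^{1/2}\big].$$

Let $g$ be a positive continuous function on the positive definite matrices, with
$$\int g(\Gamma)|\Gamma|^{-(p+1)/2}d\Gamma<\infty.\tag{13}$$
For each $\Gamma$ define a measure on the unit ball of $\mathbb R^p$ by
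$$F_\Gamma(dv)=\frac{g\big(\Gamma^{1/2}(I_p-vv')\Gamma^{1/2}\big)}{g(\Gamma)}\,(1-|v|^2)^{n/2-1}dv.\tag{14}$$

**Lemma 3.1.** *Suppose that $\mathrm E_\Gamma\phi=\alpha$ for all $\Gamma$ and that $\phi$ is not almost everywhere equal to $\phi_T$. Then for some $\Gamma$, the measure $F_\Gamma$ is finite and $\int v'Q_\Gamma v\,F_\Gamma(dv)<0$.*

**Proof.** Put $\Gamma=\Gamma_0+\eta\eta'$, where $\Gamma_0$ is positive definite and $\eta\in\mathbb R^p$, and let
$$d\Pi=|\Gamma|^{-N/2}|\Gamma_0|^{n/2-1}g(\Gamma_0)\,d\Gamma_0\,d\eta .$$
The substitution $\eta=\Gamma_0^{1/2}z$ shows that the total mass of $\Pi$ is (13) times $\int(1+|z|^2)^{-N/2}dz$. This is finite because $N>p$.

The null density $f_\Gamma$ of the sample is proportional to $|\Gamma|^{N/2}\exp\{-\frac12\mathrm{tr}\,\Gamma_0A-\frac12\eta'A\eta\}$. Thus $f_\Gamma\,d\Pi$, as a function of $\eta$, is proportional to the $N_p(0,A^{-1})$ density. With $\bar f=\int f_\Gamma\,d\Pi>0$ it follows that $\int(\eta'Y)^2f_\Gamma\,d\Pi=U\bar f$. Therefore
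$$\int\mathrm E_\Gamma\big[(\phi-\phi_T)\{(\eta'Y)^2-c\}\big]d\Pi=\int(\phi-\phi_T)(U-c)\,\bar f\,dX<0 .$$
Fubini's theorem applies because $\bar f$ is integrable and $U\le1$.

The term in $c$ on the left vanishes. With $\eta=\Gamma^{1/2}v$, the remaining integrand is $v'Q_\Gamma v$. In the variables $(\Gamma,v)$ we have $d\Pi=g(\Gamma)|\Gamma|^{-(p+1)/2}\,d\Gamma\,F_\Gamma(dv)$, and the lemma follows. $\square$

We cannot control which $\Gamma$ the lemma selects. So $g$ must keep the second moments of $F_\Gamma$ as nearly spherical as possible for every $\Gamma$.

Let $e^{x_1}\ge\dots\ge e^{x_p}$ be the eigenvalues of $\Gamma$. For $L=1,2,\dots$ put $g_L(\Gamma)=\exp G_L(x)$, where
$$G_L(x)=-\frac L2\sum_{j<l}\log\cosh\frac{x_j-x_l}L-\sum_j\log\cosh\frac{x_j}L .$$
The measure $|\Gamma|^{-(p+1)/2}d\Gamma$ induces a multiple of $\prod_{j<l}\sinh\frac{x_j-x_l}2\,dx$. Since $\cosh(z/L)^{L/2}\ge2^{-L/2}e^{|z|/2}$, condition (13) holds. For widely separated eigenvalues, $g_L$ cancels this Jacobian in the manner of the reference prior of [YB].

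**Lemma 3.2.** *Let $\Gamma_L$ be any sequence of positive definite matrices for which the measures $F_{\Gamma_L}$, formed with $g=g_L$, are finite. Let $D_L$ be the multiple of $\int vv'F_{\Gamma_L}(dv)$ that has trace $p$. Along a subsequence, the eigenvalues of $D_L$ converge to numbers $d_j$ with*
$$\prod d_j\ge e^{-2J},\qquad \max d_j\le 2N/n .$$

**Proof.** By orthogonal invariance we may take $\Gamma_L=\mathrm{diag}(e^{x_1},\dots,e^{x_p})$, where $x$ depends on $L$. The density (14) is then even in each $v_j$, so $D_L$ is diagonal.

*Step 1: limiting exponents.* Pass to a subsequence along which all the limits $s_{jl}=\lim\tanh\frac{x_j-x_l}L$ exist, and each gap $x_j-x_{j+1}$ either stays bounded or tends to $\infty$. The partial derivatives
$$a_j^L=\frac{\partial G_L}{\partial x_j}(x)=-\frac12\sum_l\tanh\frac{x_j-x_l}L-\frac1L\tanh\frac{x_j}L$$
are nondecreasing in $j$ and converge to $a_j=-\frac12\sum_ls_{jl}$. Thus $\sum a_j=0$, and $a_j=a_{j+1}$ at each bounded gap. Put
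$$\nu_j=N-j+1+2a_j=n+1+\sum_{l>j}(1-s_{jl})+\sum_{l<j}s_{lj}.$$
For $j<l$ we have $0\le s_{jl}\le1$. So each pair of indices shares one unit between its two members, as in a tournament. Hence $n+1\le\nu_j\le N$, and
$$\text{any $k$ of the $\nu_j$ have sum at least }(n+1)+\dots+(n+k).\tag{15}$$

*Step 2: the limit of (14).* Fix $v$, and let $t_j=v_1^2+\dots+v_j^2$ and $t_0=0$. Let $e^{y_1}\ge\dots\ge e^{y_p}$ be the eigenvalues of $\Gamma_0=\Gamma_L^{1/2}(I_p-vv')\Gamma_L^{1/2}$. Because $(1-t_p)\Gamma_L\le\Gamma_0\le\Gamma_L$, the vector $y-x$ is bounded in $L$.

Put $z_j=\sum_{i\le j}(y_i-x_i)$, so that $z_p=\log(1-t_p)$. The product of the $j$ largest eigenvalues of $\Gamma_0$ is at least its leading $j\times j$ minor, and at most the sum of its principal $j\times j$ minors. Hence for $j<p$,
$$1-t_j\le e^{z_j}\le1-t_j+\binom pj e^{-(x_j-x_{j+1})}.\tag{16}$$
The concavity of $G_L$, summation by parts and (16) give
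$$\begin{aligned}G_L(y)-G_L(x)&\le a_p^Lz_p-\sum_{j<p}(a_{j+1}^L-a_j^L)z_j\\&\le\sum_ja_j^L\log(1-B_j),\qquad B_j:=\frac{v_j^2}{1-t_{j-1}}.\end{aligned}\tag{17}$$
Both inequalities become equalities in the limit. For the first, the Hessian of $G_L$ is uniformly $O(1/L)$. For the second, at each $j<p$ either $a^L_{j+1}-a^L_j\to0$, or else $z_j\to\log(1-t_j)$ by (16).

Under the density proportional to $(1-|v|^2)^{n/2-1}$, the $B_j$ are independent $b_{1,N-j}$ variables. By (17), the ratio in (14) converges pointwise to $\prod(1-B_j)^{a_j}$ and is eventually bounded by $\prod(1-B_j)^{a_j-1/4}$. This bound is integrable, because $\frac{N-j}2+a_j=\frac{\nu_j-1}2\ge\frac12$.

By dominated convergence, the normalized measures converge in total variation to a law under which the $B_j$ are independent $b_{1,\nu_j-1}$ variables. Its second moments are
$$m_j=\mathrm E\,v_j^2=\frac{R_{j-1}}{\nu_j},\qquad R_j=\prod_{i\le j}\Big(1-\frac1{\nu_i}\Big),\quad R_0=1 .$$
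Their sum is $1-R_p$, so $d_j=p\,m_j/(1-R_p)$.

*Step 3: comparison with $\delta^*$.* The function $\log(1-1/\nu)$ is increasing and concave. So (15) and the weak majorization inequality [MO] yield
$$R_j\ge\prod_{i\le j}\Big(1-\frac1{n+i}\Big)=\frac n{n+j}.\tag{18}$$
Now $1/m_1=N+2a_1$ and $1/m_j=(\nu_j-1)/R_j$. Therefore
$$\frac1{m_{j+1}}-\frac1{m_j}=\frac{2(a_{j+1}-a_j)}{R_j}\le2(a_{j+1}-a_j)\,\frac{n+j}n .$$
Define
$$m_j^*=\frac n{(n+j-1)(n+j)}=\frac pN\,\delta^*_{p+1-j},\qquad\text{so that}\qquad\sum_{i>j}m_i^*=\frac{n(p-j)}{(n+j)N}.$$
Summing by parts and using $\sum a_j=0$, we obtain
$$\sum_j\frac{m_j^*}{m_j}\le\frac pN(N+2a_1)+\frac2N\sum_{j<p}(p-j)(a_{j+1}-a_j)=p .$$
The arithmetic–geometric mean inequality gives $\prod m_j\ge\prod m_j^*$. By (18), $1-R_p\le p/N$, so $d_j\ge Nm_j$. Hence $\prod d_j\ge\prod(p\delta_j^*)=e^{-2J}$ by (9).

Finally, $m_j\le1/n$ and $1-R_p\ge1-(1-1/N)^p\ge p/(2N)$. So $d_j\le2N/n$. $\square$

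**Lemma 3.3.** *Let $D$ be positive definite with trace $p$ and eigenvalues $d_j$, and let $Q$ be symmetric with $\mathrm{tr}\,QD<0$. Then*
$$\sigma\{u:u'Qu<0\}\ge\tfrac1{120}\Big(\prod d_j\Big)^{1/2}\exp\Big\{-\Big(60\sum(d_j-1)^2\Big)^{1/2}\Big\}.\tag{19}$$

**Proof.** Let $Z\sim N_p(0,D)$ and $\xi=Z'QZ-\mathrm{tr}\,QD$. Then $\xi$ is a nonzero linear combination of independent centered $\chi_1^2$ variables, so $\mathrm E\xi^4\le15(\mathrm E\xi^2)^2$. The Hölder and Cauchy–Schwarz inequalities give
$$\tfrac1{15}\mathrm E\xi^2\le(\mathrm E|\xi|)^2=4(\mathrm E\,\xi^-)^2\le4\,\mathrm E\xi^2\,\Pr[\xi<0].$$
Thus $\Pr[Z'QZ<0]\ge1/60$.

Under $N_p(0,D)$, the log likelihood ratio of $N_p(0,D)$ to $N_p(0,I_p)$ has mean $-\frac12\sum\log d_j$ and variance $\frac12\sum(d_j-1)^2$. By Chebyshev's inequality, it exceeds its mean by more than $(60\sum(d_j-1)^2)^{1/2}$ with probability at most $1/120$. Remove that event from $\{Z'QZ<0\}$ and change measure to $N_p(0,I_p)$. This gives (19). $\square$

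**Proof of Theorem 1.1(b).** In (12), $k_\Gamma\le0$ for all $\Gamma$. If $k_\Gamma<0$ for some $\Gamma$, then $\phi$ loses locally in all directions. If $l_\Gamma\ne0$ for some $\Gamma$, it loses locally in at least half of them. So assume that both vanish identically. Then $\phi$ loses locally wherever $u'Q_\Gamma u<0$.

Lemma 3.1 with $g=g_L$ supplies $\Gamma_L$ such that $\mathrm{tr}\,Q_{\Gamma_L}D_L<0$. Take the subsequence given by Lemma 3.2. Since $(d-1)^2\le2\max(1,d)(d-1-\log d)$ for $d>0$, the limiting eigenvalues satisfy
$$\sum(d_j-1)^2\le\frac{4N}n\Big(-\sum\log d_j\Big)\le\frac{8JN}n .$$
Because $60\cdot8<22^2$ and $J>0$, the bound (19) for $D_L$ exceeds (8) for all large $L$ in the subsequence. $\square$

**Proof of Corollary 1.2.** By Theorem 1.1, $\mathcal E_\alpha(p,N)$ lies between (8) and $e^{-J}$. If $p^3/N^2$ is bounded along a subsequence, then so is $N/n$, and so is $J$ by (7). Hence (8) stays away from zero there.

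If $p^3/N^2\to\infty$, then $J\to\infty$ by (7), and it remains to show that $Jn/N\to\infty$. This is clear when $p\le N/2$. When $p>N/2$, use $n\log(1+x/n)\ge\log(1+x)$ in (6) and keep the terms with $p/4\le j\le3p/4$. This gives
$$\frac{Jn}N\ge\frac{p/2-1}{2N}\log\Big(1+\frac{3N}{64}\Big)\to\infty.\qquad\square$$

**4. Power comparisons for small subsets.** Theorem 1.3 needs an estimate of $\pi_\alpha$ that holds at local, intermediate and distant alternatives alike. Put
$$H(\lambda;m,m')=\log\frac{1-\alpha}{1-\pi_\alpha(\lambda;m,m')},\qquad \kappa_m(\lambda)=\min\Big(\lambda,\ \frac\lambda{\sqrt m}+\frac{\lambda^2}m\Big).$$
All constants in this section are positive and depend only on $\alpha$.

**Lemma 4.1.** *For all $\lambda\ge0$ and all positive integers $m,m'$, we have $H(\lambda;m,m')\le C_1\kappa_m(\lambda)$. If $m'\ge m$, then also $H(\lambda;m,m')\ge c_1\kappa_m(\lambda)$.*

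**Proof.** The test is a function of $V\sim\chi_m^2(\lambda)$ and an independent $\chi^2_{m'}$. The likelihood ratio of this pair is $\mathcal L=e^{-\lambda/2}\,{}_0F_1(m/2;\lambda V/4)$.

For $a>0$, the product formula for Bessel functions gives ${}_0F_1(a;y)=\prod(1+\theta_iy)$ with $\theta_i>0$. Comparing coefficients, $\sum\theta_i=1/a$ and $\sum\theta_i^2=1/(a^2(a+1))$. Since $\log(1+x)\ge\max(0,x-x^2/2)$ for $x\ge0$,
$$-\log\mathcal L\le\min\Big\{\frac\lambda2,\ \frac{\lambda|V-m|}{2m}+\frac{\lambda^2V^2}{4m^2(m+2)}\Big\}.$$
Under the null hypothesis, $\mathrm E_0|V-m|\le\sqrt{2m}$ and $\mathrm E_0V^2=m(m+2)$. Jensen's inequality now gives
$$H\le\mathrm E_0[-\log\mathcal L\mid\text{acceptance}]\le\kappa_m(\lambda)/(1-\alpha).$$

For the lower bound we may take $m'=m$, by the result of [DGP] quoted in §1.1. Let $B\sim b_{m,m}$ have upper $\alpha$-quantile $b_\alpha$, and put
$$\mathcal M=\mathrm E[e^{\lambda(B-b_\alpha)/2}\mid B>b_\alpha].$$
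By (A), the likelihood ratio (1) has logarithmic derivative at least $\lambda/2$. Comparing it with its value at $b_\alpha$ gives $\pi_\alpha/(1-\pi_\alpha)\ge\alpha\mathcal M/(1-\alpha)$. Hence
$$e^H\ge1-\alpha+\alpha\mathcal M\ge\mathcal M^\alpha,$$
and it suffices to bound $\log\mathcal M$ from below.

The variable $\sqrt m(B-\frac12)$ has a nondegenerate normal limit. So Jensen's inequality and Fatou's lemma give $\log\mathcal M\ge c_2\lambda/\sqrt m$ for all $m$. For any fixed $C_2\ge1$, this is enough when $\lambda\le C_2\sqrt m$ or $\sqrt m\le C_2$.

In the remaining case put $x=\min(1,\lambda/m)/144$, so that $x\sqrt m\ge C_2/144$. For $|z|\le\frac14$, the density of $B$ at $\frac12+z$ is at least $c_3\sqrt m\,e^{-4mz^2}$. If $C_2$ is large enough, then $b_\alpha\le\frac12+x$ and
$$\Pr[\tfrac12+2x<B<\tfrac12+3x]\ge e^{-36mx^2}.$$
Therefore $\log\mathcal M\ge\lambda x/2-36mx^2\ge\lambda x/4\ge\kappa_m(\lambda)/1152$. $\square$

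**Proof of Theorem 1.3.** Let $m=\lfloor p/2\rfloor$, so that $m\ge p/3$ and $N-m\ge m$. Let $t=2C_1/c_1\ge1$. For $k\le m$,
$$\kappa_m\big(t\sqrt{m/k}\,\lambda\big)\ge t\,\kappa_k(\lambda).$$
By Lemma 4.1, the $T_m^2$-test is strictly more powerful than the $T_\omega^2$-test, where $|\omega|=k\le m$, provided that $\Lambda_m>0$ and $\Lambda_m\ge t\sqrt{m/k}\,\Lambda_\omega$.

This condition depends only on the direction. Writing $u=Z/|Z|$ with $Z\sim N_p(0,I_p)$, it holds if
$$|P_mZ|^2\ge m/2\qquad\text{and}\qquad|P_\omega Z|^2\le\sqrt{km}/(2t).\tag{20}$$
The first inequality fails with probability at most $e^{-m/16}$. For the second, use $\Pr[\chi_k^2>y]\le2^{k/2}e^{-y/4}$ and $\binom pk2^{k/2}\le(4p/k)^k$. The probability that it fails for some $|\omega|\le\epsilon p$ is at most
$$\sum_{1\le k\le\epsilon p}\exp\Big\{k\log\frac{4p}k-\frac{\sqrt{kp}}{14t}\Big\}.$$
Choose $\epsilon\le\frac13$ so that $x\log(4/x)\le\sqrt x/(28t)$ for $0<x\le\epsilon$. Since $\sqrt{kp}\ge(\sqrt k+\sqrt p)/2$, the sum is then at most
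$$\sum_{k\ge1}e^{-\sqrt{kp}/(28t)}\le C_3\,e^{-\sqrt p/(56t)}.$$
Decreasing $\epsilon$ if necessary completes the proof. $\square$

**5. Concluding remarks.** Under the weighting $\sigma$, the suggestion in [P] separates into two parts with different answers. The overall $T^2$-test can be beaten on all but a vanishing fraction of the rays, for every $\Sigma$ and without an oracle, exactly when $p/N^{2/3}\to\infty$. For large $p$, however, the best single subset is typically large.

The lower bound in Theorem 1.1 comes from weak signals. It does not address domination at one fixed value of $\Lambda$, or over a restricted class of covariance matrices. The tests of Section 2 depend on an ordering of the variables, and we do not claim that they are admissible. Two problems are left open.

*The Critical-Window Problem* is to find the limit of $\mathcal E_\alpha(p,N)$, if it exists, when $N\to\infty$ and $p^3/N^2$ has a finite positive limit.

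*The Admissible-Domination Problem* asks whether the exponent $J$ can be attained by a test that is admissible and symmetric in the variables.
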